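\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cv}{\operatorname{cv}}
\begin{document}

\title{\bf When does ranking help in estimating the mean past lifetime?\\ Sharp finite sample comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical estimator of the mean past lifetime (MPL) in ranked set sampling (RSS) is asymptotically at least as efficient as its counterpart in simple random sampling (SRS). Simulations have suggested that the same is true in finite samples whenever ranking is better than random. We show that this is false in general, and give sharp conditions under which it holds. Suppose that there are at least three cycles, and that ranking is perfect or follows a monotone error matrix. If $F^{1/4}$ is concave, where $F$ is the distribution function, then the exact mean square error of RSS is at most that of SRS for every set size and at every time point. The exponent is best possible: for Weibull and gamma lifetimes the conclusion holds if and only if the shape parameter is at most $4$. For arbitrary monotone rankings the critical shape is $1$, apart from some small designs. For every log-concave $F$ and every monotone error matrix, an expected number of about twenty events suffices. Finally, for all consistent rankings, the exact relative efficiency is at least $0.4848\ldots$, and this constant is sharp. The results are applied to a design proposed for estimating the gap between HIV infection and diagnosis.
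\end{abstract}

\section{Introduction}\label{Sec1}
Let $X$ be a nonnegative random variable with a continuous cumulative distribution function (CDF) $F$. Its mean past lifetime (MPL) at a time $t$ with $F(t)>0$ is
\[
K(t)=\E(t-X\mid X\le t).
\]
Estimation of $K(t)$ under simple random sampling (SRS) was treated by \cite{Asadi} and \cite{Parvardeh}.

In the ranked set sampling (RSS) design of \cite{McIntyre}, sets of $k\ge2$ units are ranked by judgement and one unit of each set is measured. A cycle supplies one measurement of every rank. Thus $m$ cycles give $n=mk$ independent observations, of which $m$ have the CDF $F_{[r]}$ of judgement rank $r$. We always assume that ranking is \textit{consistent} \citep{Presnell}, meaning that
\begin{equation}\label{cons}
F=\frac1k\sum_{r=1}^kF_{[r]}.
\end{equation}
\cite{Source} proposed the estimator $K_{RSS}(t)$, which averages $t-X_i$ over the observations with $X_i\le t$, and equals zero if there are none. The same rule applied to a simple random sample of size $n$ gives $K_{SRS}(t)$. The exact relative efficiency is
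\[
RE(t)=\frac{MSE(K_{SRS}(t))}{MSE(K_{RSS}(t))}.
\]
Those authors proved that the ratio of asymptotic variances is at least one. They also found $RE(t)\ge1$ throughout a simulation with an exponential distribution, a rescaled beta distribution and a Weibull distribution of shape $4$. They concluded that RSS is the better design whenever ranking is better than random. The purpose of this paper is to decide when that conclusion is true.

For linear statistics, RSS is at least as efficient as SRS at every sample size. See \cite{Takahasi} and \cite{Dell} for the mean, and \cite{Stokes} for the CDF. Variance estimation is discussed by \cite{MacEachern}, and asymptotic comparisons are given by \cite{Duembgen} for nonlinear CDF estimators and by \cite{MRL} for the mean residual life. In the related setting of stratified sampling, \cite{Goldstein} obtained exact comparisons for sums and maxima, and showed that stratification can increase the absolute error of a mean. None of these results gives an exact comparison for a ratio with a random denominator, such as $K_{RSS}(t)$, and we know of no earlier one. The inequality of \cite{Hoeffding} controls the denominator alone. The difficulty is that ranking also makes the size of the terms in the numerator depend on the denominator.

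In Section \ref{Sec2}, we decompose the exact risk, bound its components and find the best universal lower bound for $RE(t)$. Section \ref{Sec3} contains the comparison theorems. The main one is Theorem \ref{four}, which covers every design, distribution and ranking model simulated by \cite{Source}. Theorem \ref{sharp} shows that their Weibull example lies exactly on the boundary. Section \ref{Sec4} treats their HIV design, and Section \ref{Sec5} concludes.

\section{The exact risk of the estimator}\label{Sec2}
Fix $t$ with $0<p=F(t)<1$, and write
\[
q=1-p,\qquad K=K(t),\qquad \sigma^2=\V(X\mid X\le t),\qquad D=\frac{K^2}{\sigma^2},\qquad \zeta(x)=\frac{t-x-K}{\sigma}.
\]
For a signed measure $S$, identified with its distribution function, put
\[
a(S)=\int_0^t\zeta\,dS,\qquad e(S)=\int_0^t(\zeta^2-1)\,dS,
\]
so that $a(F)=e(F)=0$. Label the ranked set observations $X_1,\dots,X_n$, with CDFs $F_1,\dots,F_n$. Let $p_i=F_i(t)$, $\delta_i=p_i-p$, $a_i=a(F_i)$ and $e_i=e(F_i)$. By \eqref{cons}, $\sum\delta_i=\sum a_i=\sum e_i=0$.

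Let $N$ count the observations not exceeding $t$. Let $N_i$ and $N_{ij}$ be the same count with the indicated units left out, and put $b_i=\E(1+N_i)^{-2}$. The estimation error is $-K$ if $N=0$, and $\sigma\sum_i\zeta(X_i)\I(X_i\le t)/N$ otherwise. Expanding the square gives
\begin{equation}\label{mse}
\frac{MSE(K_{RSS}(t))}{\sigma^2}=D\,\PP(N=0)+\sum_i(p_i+e_i)b_i+Q,\qquad Q=\sum_{i\ne j}a_ia_j\E(2+N_{ij})^{-2}.
\end{equation}
SRS is the case $F_i=F$. Define $h(0)=D$ and $h(j)=1/j$ for $j\ge1$. Since $\sum p_ib_i=\E[N^{-1};N>0]$, we obtain
\begin{equation}\label{delta}
\Delta\doteq\frac{MSE(K_{SRS}(t))-MSE(K_{RSS}(t))}{\sigma^2}=H-L-Q,
\end{equation}
where $H=\E h(Bin(n,p))-\E h(N)$ and $L=\sum_ie_ib_i$.

We compute negative moments by integrating generating functions \citep[cf.][]{Chao}. For $0<z<1$, set $u=1-z$, $g_i=1-up_i$ and $g=1-up$. Let $G=\prod g_i$, $G_i$ and $G_{ij}$ be the generating functions of $N$, $N_i$ and $N_{ij}$. Primes on these functions denote derivatives in $z$. Write
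\[
\langle f\rangle=\int_0^1f(z)\log\frac1z\,dz,\qquad \langle z^j\rangle=\frac1{(j+1)^2},\qquad \beta_j=\langle uz^j\rangle=\frac{2j+3}{(j+1)^2(j+2)^2}.
\]
As $G_i-G/g=u\delta_iG_i/g$, we have $b_i=\langle G/g\rangle+\delta_iB_i$, where $B_i=\langle uG_i/g\rangle>0$. Hence
\begin{equation}\label{ABL}
L=\sum_ie_i\delta_iB_i,\qquad A\doteq\sum_ia_ib_i=\sum_ia_i\delta_iB_i,\qquad B\doteq\sum_i\delta_ib_i=\sum_i\delta_i^2B_i.
\end{equation}

The first lemma shows that the cross term $Q$ always favours RSS.

\begin{lemma}\label{cross}
For $j\ge0$ and $s\in[0,1]$, let $c(j,s)=(j+2)^{-2}+s\{(j+1)\beta_{j+1}-j\beta_j\}$. Then
\[
-Q\ge\sum_ia_i^2\,\E c(N_i,p_i),\qquad c(j,s)\ge\frac{(j+1)^2}{(j+2)^2(j+3)^2}.
\]
\end{lemma}

\begin{proof}
We have $Q=\langle z\sum_{i\ne j}a_ia_jG_{ij}\rangle$. Multiply each term by $1=g_i+g_j-g_ig_j+u^2p_ip_j$ and use $\sum_{j\ne i}a_j=-a_i$. This gives
\begin{align*}
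\sum_{i\ne j}a_ia_jG_{ij}&=-\sum_ia_i^2(2G_i-G)+u^2\sum_{i\ne j}a_ia_jp_ip_jG_{ij}\\
&\le-\sum_ia_i^2\left\{(1+up_i)G_i-u^2p_iG_i'\right\},
\end{align*}
because $2a_ia_j\le a_i^2+a_j^2$ and $G_i'=\sum_{j\ne i}p_jG_{ij}$. The first claim follows from
\[
\left\langle z\{(1+us)z^j-u^2sjz^{j-1}\}\right\rangle=c(j,s).
\]
The second holds because $c(j,s)$ is affine in $s$, with
\begin{equation}\label{cvalues}
c(j,0)=\frac1{(j+2)^2},\qquad c(j,1)=\frac{(j+1)^4+j^2+10j+13}{(j+1)^2(j+2)^2(j+3)^2}.
\end{equation}
\end{proof}

This already determines the largest possible loss from ranking.

\begin{theorem}\label{universal}
For all $F$, $m$, $k$, $t$ and all consistent rankings,
\[
RE(t)\ge\rho_n\doteq\E\{1+Bin(n-1,1/n)\}^{-2}\ge\rho\doteq e^{-1}\sum_{j\ge1}\frac1{j\cdot j!}=0.4848\ldots.
\]
The constant $\rho$ is the largest one valid for all designs satisfying \eqref{cons}.
\end{theorem}

\begin{proof}
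By \citet[Theorem 3]{Hoeffding}, among sums of a given number of independent indicators with a given mean, the binomial maximizes the expectation of a convex function. The function $(1+j)^{-2}$ is convex and decreasing, and $\E N_i\ge(np-1)_+$. Thus $b_i\le\E(1+M')^{-2}$, where $M'\sim Bin(n-1,p')$ and $p'=(np-1)_+/(n-1)$.

Let $M''\sim Bin(n-1,1/n)$ be independent of $M'$. Since $q\ge(1-p')(1-1/n)$, a variable $M\sim Bin(n-1,p)$ is stochastically smaller than $M'+M''$. From $1+M'+M''\le(1+M')(1+M'')$ we get $\E(1+M)^{-2}\ge\rho_nb_i$. In \eqref{mse}, the numbers $p_i+e_i$ are nonnegative with sum $np$, while $Q\le0$ and $\PP(N=0)\le q^n$. The value of \eqref{mse} for SRS is $Dq^n+np\,\E(1+M)^{-2}$, so $RE(t)\ge\rho_n$. Next, $e^{-1/(n-1)}\le1-1/n$ shows that $M''$ is stochastically smaller than a Poisson variable with mean one. Hence $\rho_n\ge\rho$, and clearly $\rho_n\to\rho$.

For sharpness, take $m=1$ and $p=1/n$, and let $F_{[r]}$ be $F$ conditioned on $(r-1)/n<F(X)\le r/n$. Then $N=1$ and $RE(t)=\rho_n+Dq^n$. The distributions in the proof of Theorem \ref{sharp}(c) make $D$ arbitrarily small.
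\end{proof}

With three cycles, both $-Q$ and $H$ can be bounded in terms of $A$ and $B$.

\begin{lemma}\label{chi}
If $m\ge3$ and $B>0$, then $-Q\ge\frac2{15}(n-3)p\,A^2/B$.
\end{lemma}

\begin{proof}
By \eqref{ABL} and the Cauchy--Schwarz inequality, $A^2\le B\sum a_i^2B_i$. It therefore suffices to prove
\[
(n-3)pB_i\le\tfrac{15}2\,\E c(N_i,p_i).
\]
Put $s=p_i$. Two other units have the same rank as unit $i$, so $G_i=g_i^2W$, where $W$ is the generating function for the remaining $n-3$ units. The convex function $v\mapsto v/(1-uv)$ lies above its tangent at $p$. Summing over those units gives
\[
\frac{W'}W\ge\frac{(n-3)p}g-\frac{3\delta_i}{g^2}.
\]
We claim that $\delta_ig_i/g^2\le s(1+3g_i)/4$. This is clear if $\delta_i\le0$. Otherwise put $x=g_i$ and $d=u\delta_i\le1-x$. The claim becomes $xd/(x+d)^2\le(1-x)(1+3x)/4$. If $x\le1/2$, the two sides are separated by $1/4$. If $x\ge1/2$, the left side increases in $d$ on $[0,1-x]$, and they are separated by $x(1-x)$. Thus
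\[
(n-3)p\,G_i/g\le g_i^2W'+\tfrac34sg_i(1+3g_i)W.
\]
Since $W$ has nonnegative coefficients, it remains to check, for each $j\ge0$, that
\begin{equation}\label{twins}
\left\langle u\left\{jg_i^2z^{j-1}+\tfrac34sg_i(1+3g_i)z^j\right\}\right\rangle\le\tfrac{15}2\,\E c(M,s),\qquad M=j+Bin(2,s).
\end{equation}

Let $j\ge4$. The expression in braces is at most $(g_i^2z^j)'+g_i^2z^j$, so the left side is at most $\E(M\beta_{M-1}+\beta_M)$. By Lemma \ref{cross},
\[
\frac{M\beta_{M-1}+\beta_M}{c(M,s)}\le\left\{2+\frac1M+\frac{2M+3}{(M+2)^2}\right\}\frac{(M+2)^2(M+3)^2}{(M+1)^4}.
\]
This bound decreases in $M$ and is less than $7.22$ at $M=4$.

For $j\le3$, write the right side of \eqref{twins} minus the left side as $\sum_{l=0}^3\gamma_ls^l(1-s)^{3-l}$. With $j\beta_{j-1}=0$ at $j=0$, the coefficients are
\begin{align*}
\gamma_0&=\tfrac{15}2c(j,0)-j\beta_{j-1},\\
\gamma_1&=\tfrac{15}2\{c(j,1)+2c(j+1,0)\}-j\beta_{j-1}-(2j+3)\beta_j,\\
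\gamma_2&=\tfrac{15}2\{2c(j+1,1)+c(j+2,0)\}-(2j+\tfrac34)\beta_j-(j+\tfrac{21}4)\beta_{j+1},\\
\gamma_3&=\tfrac{15}2c(j+2,1)-(j+\tfrac34)\beta_{j+1}-\tfrac94\beta_{j+2}.
\end{align*}
By \eqref{cvalues}, these rational numbers, rounded down, are
\[
\begin{array}{c|cccc}
j&\gamma_0&\gamma_1&\gamma_2&\gamma_3\\\hline
0&1.875&2.333&0.218&0.032\\
1&0.083&0.013&0.105&0.024\\
2&0.190&0.227&0.135&0.028\\
3&0.154&0.228&0.136&0.029
\end{array}
\]
All are positive, which proves \eqref{twins}.
\end{proof}

\begin{lemma}\label{count}
The function $R=(g^n-G)/u^2$ is a polynomial $\sum R_jz^j$ with nonnegative coefficients, and
\begin{equation}\label{H}
H=\left(D-\frac32\right)R_0+\sum_{j\ge1}\frac{2R_j}{j(j+1)(j+2)}.
\end{equation}
If $m\ge3$, the following also hold, with $\nu=(n-k)p/q$.
\begin{itemize}
\item[(a)] $R\ge\sum_iC_i\delta_i^2G_i/g$ on $(0,1)$, where $C_i=\max\{17/36,\ 1/2-p_i/6\}$.
\item[(b)] $H\ge\frac{17}{36}\eta B$. Here one may take $\eta=1$ if $\nu\ge8$, and $\eta=\min\{1,5\nu/16\}$ if $D\ge3/2$.
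\end{itemize}
\end{lemma}

\begin{proof}
Let a superscript $\theta$ indicate that each $p_i$ is replaced by $p+\theta\delta_i$. Then $\partial G^\theta/\partial\theta=-u\sum\delta_iG_i^\theta$ and $G_i^\theta-G_j^\theta=\theta u(p_i-p_j)G_{ij}^\theta$. Using $\sum\delta_i=0$ and integrating, we find
\begin{equation}\label{R}
R=\frac1n\sum_{i<j}(p_i-p_j)^2\int_0^1\theta\,G_{ij}^\theta\,d\theta.
\end{equation}
So $R_j\ge0$. The identity $g^n-G=(1-z)^2R$ gives $H=\sum R_j\{h(j)-2h(j+1)+h(j+2)\}$, which is \eqref{H}.

(a) Put $d_i=u\delta_i/g=1-g_i/g$. Then $\sum d_i=0$, $d_i<1$ and $d_i\le(\delta_i)_+/q\le p_i$. Let $\epsilon_i=e^{-d_i}/(1-d_i)-1\ge0$. Each rank occurs $m\ge3$ times, and $(1+\epsilon)^m\ge1+m(\epsilon+\epsilon^2)$. Therefore
\[
g^n/G=\prod_i(1+\epsilon_i)\ge1+\sum_i(\epsilon_i+\epsilon_i^2).
\]
Write $\epsilon_i=\vartheta_id_i^2/(1-d_i)$. Taylor's formula gives $\vartheta_i\ge1/2$ if $d_i\le0$, and $\vartheta_i\ge(3-d_i)/6$ if $d_i>0$. In the latter case $\vartheta_i^2/(1-d_i)\ge1/4$, and so
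\[
\epsilon_i+\epsilon_i^2\ge\left(\frac12-\frac{d_i}6+\frac{d_i^2}4\right)\frac{d_i^2}{1-d_i}.
\]
In both cases $\epsilon_i+\epsilon_i^2\ge C_id_i^2/(1-d_i)$. Finally, $Gd_i^2/(1-d_i)=u^2\delta_i^2G_i/g$.

(b) A nonzero term of \eqref{R} involves two different ranks, so its factor $G_{ij}^\theta$ contains $m-1$ complete cycles. Apply Jensen's inequality within each of these cycles to the convex function $v\mapsto\log\{(1-uv)/(1-v)\}$. The other factors are nondecreasing in $z$. Hence $G^\theta_{ij}(z)\ge G^\theta_{ij}(0)(1+pz/q)^{n-k}$, which is also trivially true if $G^\theta_{ij}(0)=0$. As $n-k\ge4$, for every $v\in[0,\nu]$ we have
\[
R(z)-R_0\ge R_0\left(vz+\tfrac38v^2z^2\right).
\]
The sum in \eqref{H} equals $\int_0^1(R-R_0)u^2z^{-1}dz$, and $u/z\ge\log(1/z)$. Thus, for $0\le\eta\le1$,
\[
H-\eta\langle uR\rangle\ge R_0\left\{D-\frac32-\frac{3\eta}4+v\left(\frac13-\frac{5\eta}{36}\right)+\frac{3v^2}8\left(\frac1{12}-\frac{7\eta}{144}\right)\right\}.
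\]
For $\eta=1$ and $v=8$, the braces equal $D+5/36$. For $D\ge3/2$ and $v=16\eta/5$, they are at least $\eta(\frac{19}{60}-\frac{28}{225}\eta-\frac{14}{75}\eta^2)\ge\eta/180$. By (a), $\langle uR\rangle\ge\frac{17}{36}B$, and the result follows.
\end{proof}

\section{Comparisons}\label{Sec3}
It remains to bound $L$, and here the ranking mechanism matters. Put $S_r=F_{[1]}+\dots+F_{[r]}-rF$. We use two classes of consistent rankings.
\begin{itemize}
\item \textit{Monotone ranking}: $F_{[1]}\ge\dots\ge F_{[k]}$, and each density $dS_r/dF$ is nonincreasing. In words, the value of a unit increases stochastically with its judgement rank, and its judgement rank increases stochastically with its value. Both properties hold if the $F_{[r]}$ increase in likelihood ratio order.
\item \textit{Monotone matrix ranking}: $F_{[r]}=\sum_sP_{rs}F_{(s)}$, where $F_{(s)}$ is the CDF of the $s$th order statistic of a set and $P$ is doubly stochastic, as in \cite{Bohn}. We require $\sum_{s\le l}P_{rs}$ to be nonincreasing in $r$, and $\sum_{r\le l}P_{rs}$ to be nonincreasing in $s$, for every $l$. Such a ranking is \textit{better than random} unless all $P_{rs}$ equal $1/k$.
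\end{itemize}
The second class contains perfect ranking. It also contains, for all values of their parameters, the two error models used by \cite{Source}. In the fraction of random ranking model, $P$ is a mixture of the identity and the constant matrix. In the fraction of neighbour ranking model, $P$ is symmetric, and its $r$th row is the law of $r$ plus a symmetric error in $\{-1,0,1\}$, clipped to $\{1,\dots,k\}$.

Let $S_r^*$ denote $S_r$ under perfect ranking. For $r<k$,
\begin{equation}\label{perfect}
\frac{dS_r^*}{dF}(x)=k\,\PP\{W_r>F(x)\}-r,\qquad W_r\sim Beta(r,k-r).
\end{equation}
Under a monotone matrix ranking, summation by parts writes each $S_r$ as a nonnegative combination of $S_1^*,\dots,S_{k-1}^*$, and also gives $F_{[1]}\ge\dots\ge F_{[k]}$. So the second class is contained in the first.

Since $b_i-b_j=(p_i-p_j)\langle uG_{ij}\rangle$, under a monotone ranking the common value $b_{[r]}$ of $b_i$ in rank $r$ is nonincreasing in $r$. Another summation by parts gives
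\begin{equation}\label{abel}
(B,A,L)=m\sum_{r<k}(b_{[r]}-b_{[r+1]})\,\big(S_r(t),\,a(S_r),\,e(S_r)\big).
\end{equation}

We shall often use the following \textit{crossing principle}: if a function has mean zero and changes sign once, from $+$ to $-$, then its product with a nonincreasing function has nonnegative mean. Two standard consequences are needed. First, reweighting a density by a nondecreasing factor cannot raise the mean of a nonincreasing function. Second, let $Y\ge0$, let $f\ge0$ be nondecreasing, and write $\cv$ for the coefficient of variation. Then
\begin{equation}\label{star}
f(y)/y\text{ nonincreasing}\ \Longrightarrow\ \cv(f(Y))\le\cv(Y),
\end{equation}
with the opposite inequality if $f(y)/y$ is nondecreasing \citep[cf.][]{Barlow}. To see this, multiply the difference of $f(Y)/\E f(Y)$ and $Y/\E Y$ by their sum.

\begin{lemma}\label{mono}
Under a monotone ranking, $A\ge0$ and $L\le(\zeta_0-1/\zeta_0)A$, where $\zeta_0=(t-K)/\sigma$.
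\end{lemma}

\begin{proof}
On $[0,t]$, the functions $\zeta$ and $(\zeta_0-\zeta)(\zeta+1/\zeta_0)=(\zeta_0-1/\zeta_0)\zeta-(\zeta^2-1)$ have integral zero with respect to $F$, and change sign from $+$ to $-$. Apply the crossing principle with $dS_r/dF$, and use \eqref{abel}.
\end{proof}

For matrix rankings, the shape of $F$ yields a much better bound. Let $x(s)=F^{-1}(ps)$, $0<s<1$, be the quantile function of $X$ given $X\le t$, and put
\[
I(s)=\int_0^s\zeta(x(v))\,dv,\qquad J(s)=\int_0^s\{\zeta^2(x(v))-1\}\,dv.
\]
Both are taken to be zero for $s\ge1$. If $F^{1/\alpha}$ is concave on $\{x\le t:F(x)>0\}$, then $x=\psi\circ x_0$ with $\psi$ convex and strictly increasing, and $x_0(s)=s^{1/\alpha}$. If $\log F$ is concave there, the same holds with $x_0(s)=\log s$. Define $I_0$ and $J_0$ in the same way as $I$ and $J$, with the standardized version of $-x_0$ in place of $\zeta\circ x$. The next lemma is in the spirit of the skewness comparisons of \cite{Zwet}.

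\begin{lemma}\label{shape}
In either case, $I/I_0$ is nondecreasing and $J/I\le J_0/I_0$ on $(0,1)$. If $F^{1/\alpha}$ is concave, then also $D\ge(\alpha+2)/\alpha$.
\end{lemma}

\begin{proof}
Let $V$ be uniform on $(0,1)$. We have $\sigma I(s)=\int(s\wedge v-sv)\,dx(v)$. Hence $I/I_0$ is proportional to the mean of the nondecreasing function $\psi'(x_0(v))$ under the weight $(s\wedge v-sv)\,dx_0(v)$. For $s<s'$, the ratio $(s'\wedge v-s'v)/(s\wedge v-sv)$ is nondecreasing in $v$. This proves the first claim.

Fix $s$. Let $U_-$ be distributed as $x(s)-x(V)$ given $V\le s$, and $U_+$ as $x(V)-x(s)$ given $V>s$. Put $v_\pm=\V(U_\pm)/(\E U_-+\E U_+)^2$. Splitting the variance between the two groups gives
\[
\frac{J(s)}{I(s)}=\frac{v_--v_++1-2s}{\{s(1-s)+sv_-+(1-s)v_+\}^{1/2}}.
\]
The derivative in $v_-$ has the sign of $s+sv_-+(2-s)v_+>0$. The derivative in $v_+$ has the sign of $-(1-s)-(1+s)v_--(1-s)v_+<0$. So it suffices to show that passing from $x_0$ to $\psi\circ x_0$ cannot raise $v_-$ or lower $v_+$.

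This passage transforms $U_-$ by a concave function and $U_+$ by a convex function, both increasing and vanishing at zero. By \eqref{star}, $\cv(U_-)$ does not rise and $\cv(U_+)$ does not fall. A supporting line of $\psi$ at $x_0(s)$ shows that $\E U_-/\E U_+$ does not rise. Since $v_\pm=\cv^2(U_\pm)\{\E U_\pm/(\E U_-+\E U_+)\}^2$, the second claim follows.

Finally, $t-x(V)$ is a nonnegative, increasing, concave function of $1-V^{1/\alpha}$. By \eqref{star}, $1/D\le\cv^2(1-V^{1/\alpha})=\alpha/(\alpha+2)$.
\end{proof}

\begin{lemma}\label{matrix}
Under a monotone matrix ranking, $A\le kpB/(3q)$. Moreover, for any $l\ge(k-2)p$, we have $L\le\kappa A$ with the following values of $\kappa$.
\begin{itemize}
\item[(a)] If $F^{1/4}$ is concave, $\kappa=(3/8+5l/11)^{1/2}$.
\item[(b)] If $F$ is log-concave and $l$ is an integer, $\kappa=\kappa_l\doteq\mu_l+\mu_l^{-1}\sum_{j=2}^{l+2}j^{-2}$, where $\mu_l=\sum_{j=2}^{l+2}j^{-1}$.
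\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{abel}, it is enough to prove the corresponding inequalities for each $S_r^*$. From \eqref{perfect},
\[
S_r^*(t)=k\E(W_r\wedge p-pW_r),\qquad a(S_r^*)=kp\,\E I(W_r/p),\qquad e(S_r^*)=kp\,\E J(W_r/p).
\]
The ratio $pI(w/p)/(w\wedge p-pw)$ equals $I(s)/(qs)$ at $w=ps<p$, and vanishes for $w\ge p$. It is therefore nonincreasing. The $W_r$ increase in likelihood ratio order, so $a(S_r^*)/S_r^*(t)$ is largest at $r=1$.

Now $S_1^*(t)=q(1-q^{k-1})$. By the Cauchy--Schwarz inequality, $a(S_1^*)$ is at most $kp$ times the standard deviation of $(1-pV)^{k-1}$, with $V$ uniform. By convexity, $(1-pv)^{k-1}-q^{k-1}$ is a mixture, of total mass $1-q^{k-1}$, of the functions $(1-v/c)_+$ with $0<c\le1$. Each of these has variance $c/3-c^2/4\le1/9$. Hence $a(S_1^*)\le kp(1-q^{k-1})/3$, which proves the first claim.

For the two reference distributions, direct integration gives
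\begin{align*}
x_0(s)=s^{1/4}:&\qquad I_0(s)=\sqrt{24}\,s(1-s^{1/4}),&& J_0(s)/I_0(s)=(23-25s^{1/4})/\sqrt{24};\\
x_0(s)=\log s:&\qquad I_0(s)=s\log(1/s),&& J_0(s)/I_0(s)=\log(1/s).
\end{align*}
In both cases $J_0/I_0$ is decreasing. By Lemma \ref{shape}, $e(S_r^*)/a(S_r^*)$ is at most the mean of $J_0/I_0$ under the weight $I(s)s^{r-1}(1-ps)^{k-r-1}$ on $(0,1)$. The ratio of this weight to $I_0(s)(1-s)^l$ is
\[
\frac{I(s)}{I_0(s)}\left(\frac s{1-ps}\right)^{r-1}\frac{(1-ps)^{k-2}}{(1-s)^l},
\]
a product of three nondecreasing factors. Thus $e(S_r^*)/a(S_r^*)\le\bar\kappa$, where $\bar\kappa$ is the mean of $J_0/I_0$ under the weight $I_0(s)(1-s)^l$.

In case (b), $\bar\kappa=\E T^2/\E T$, where $e^{-T}\sim Beta(2,l+1)$. The variable $T$ is a sum of independent exponential variables with means $1/2,\dots,1/(l+2)$, so $\bar\kappa=\kappa_l$.

In case (a), $\bar\kappa=(23-25\omega)/\sqrt{24}$, where $\omega=\E\xi$ and $\xi$ has density proportional to $\xi^7(1-\xi)(1-\xi^4)^l$. Let $\phi=4\xi^4/(1+\xi+\xi^2+\xi^3)$. This function increases in $\xi$ and is at most $\xi^2$. Integrating the derivative of $\xi^j(1-\xi)^2(1-\xi^4)^l$ over $(0,1)$, for $j=8$ and $j=9$, gives
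\[
8-10\omega=l\,\E\phi,\qquad 9\omega-11\E\xi^2=l\,\E(\xi\phi)\ge\omega(8-10\omega).
\]
It follows that $8-10\omega\le l\,\E\xi^2\le l\omega(1+10\omega)/11$. Consequently,
\[
24\bar\kappa^2-9=\frac52(8-10\omega)(26-25\omega)\le\frac{5l}{22}\,\omega(1+10\omega)(26-25\omega)\le\frac{120\,l}{11},
\]
since the maximum of the cubic on $[0,1]$ is $47.73\ldots<48$. This proves (a).
\end{proof}

If $B=0$, then all $p_i$ equal $p$, so $H=L=0$ and $RE(t)\ge1$ by Lemma \ref{cross}. In proving Theorems \ref{four}--\ref{events} we may therefore assume $B>0$, and we shall show that $\Delta>0$. Thus \textit{their conclusions are strict whenever $F_{[1]}(t)>F_{[k]}(t)$}. When $m\ge3$ and $L\le\kappa A$, equation \eqref{delta} and Lemmas \ref{chi} and \ref{count} give
\begin{equation}\label{master}
\frac\Delta B\ge\frac{17}{36}\eta-\kappa y+\frac2{15}(n-3)p\,y^2,\qquad y=\frac AB.
\end{equation}
Since $4\cdot\frac{17}{36}\cdot\frac2{15}>\frac14$, the discriminant shows that
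\begin{equation}\label{disc}
\eta=1\ \text{ and }\ (n-3)p\ge4\kappa^2\quad\Longrightarrow\quad\Delta>0.
\end{equation}

\subsection{Comparisons at every time point}
We can now prove the main result.

\begin{theorem}\label{four}
Let $m\ge3$ and $k\ge2$, and suppose that $F^{1/4}$ is concave on $\{x\le t:F(x)>0\}$. Then $RE(t)\ge1$ under every monotone matrix ranking.
\end{theorem}

\begin{proof}
Put $\lambda=(k-1)p$ and $y_0=kp/(3q)$. Then $\lambda\le3y_0$ and $(n-3)p\ge3\lambda$. Lemma \ref{shape} gives $D\ge3/2$, and $\nu\ge6y_0$. By Lemmas \ref{mono} and \ref{matrix}, inequality \eqref{master} holds with
\[
\eta=\min\left\{1,\frac{15y_0}8\right\},\qquad \kappa^2=\frac38+\frac5{11}(k-2)p,\qquad 0\le y\le y_0.
\]

\textit{Case 1: $y_0\le8/15$.} Here
\[
\frac\Delta B\ge\frac{85}{96}y_0-\kappa y+\frac25\lambda y^2=(y_0-y)\left(\frac{85}{96}-\frac25\lambda y\right)+y\left(\frac{85}{96}+\frac25\lambda y_0-\kappa\right).
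\]
The first bracket is positive, because $\lambda y\le3y_0^2<1$. Also $\kappa\le(1+\kappa^2)/2\le11/16+5\lambda/22$. So the second bracket is at least $\frac{19}{96}-\frac5{22}\lambda+\frac2{15}\lambda^2$, a quadratic with negative discriminant. Hence $\Delta>0$.

\textit{Case 2: $y_0>8/15$ and $(26k+14)p\ge33$.} Now $\eta=1$, and the second condition is equivalent to $3\lambda\ge4\kappa^2$. So \eqref{disc} applies.

\textit{Case 3: $y_0>8/15$ and $(26k+14)p<33$.} Then $y_0<11k/(26k-19)$, which forces $k\le3$. For $k=2$, we have $y_0<2/3$ and $\kappa<0.62$. For $k=3$, we have $y_0<33/59$ and $p<33/92$, so $\kappa<0.74$. In both cases $\kappa y<0.42<17/36$. Since $\eta=1$, \eqref{master} gives $\Delta>0$.
\end{proof}

If the density is nonincreasing, no matrix structure is needed. Thus the ranking errors may depend on the actual values of the units.

\begin{theorem}\label{one}
Let $m\ge3$ and $n-k\ge21$, and suppose that $F$ is concave on $[0,t]$. Then $RE(t)\ge1$ under every monotone ranking.
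\end{theorem}

\begin{proof}
Lemma \ref{shape} gives $D\ge3$. The quantile function $x(s)$ is convex with $x(0+)=0$, so the reverse form of \eqref{star} gives $\zeta_0\le\sqrt3$. By Lemma \ref{mono}, $L\le2A/\sqrt3$.

Put $w_j=\beta_j+\frac34\,5^{-j}$. Then $w_0=3/2\le D-3/2$. For $j\ge1$,
\[
\frac2{j(j+1)(j+2)}-\beta_j=\frac{3j+4}{j(j+1)^2(j+2)^2}\ge\frac34\,5^{-j}.
\]
This is checked directly for $j=1,2$, and follows from $(j+1)^2(j+2)^2\le4\cdot5^j$ for $j\ge3$. By \eqref{H}, Lemma \ref{count}(a) and $g\le1$,
\[
H\ge\langle uR\rangle+\tfrac34R(1/5)\ge\sum_iC_i\delta_i^2\,\E w_{N_i}.
\]
Next, Jensen's inequality in the $m-1$ complete cycles of $G_i$ gives $G_i'/G_i\ge21p/g$. As $1/g=1+up/g$, we obtain
\[
B_i\le\langle uG_i\rangle+\tfrac1{21}\langle u^2G_i'\rangle=\E\tau_{N_i},\qquad \tau_j=\beta_j+\frac{j(\beta_{j-1}-\beta_j)}{21}.
\]
Together with Lemma \ref{cross}, these bounds yield
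\[
\Delta\ge\sum_i\E\left\{C_iw_{N_i}\delta_i^2-\frac2{\sqrt3}\tau_{N_i}|\delta_ia_i|+c(N_i,p_i)a_i^2\right\}.
\]
Some $\delta_i$ is positive. So it suffices to show that $\tau_j^2\le3C_iw_jc(j,p_i)$ for all $j$, strictly if $p_i>0$.

For $j=0$, this follows from $(1-p_i/3)(1+5p_i/9)\ge1$, which is strict for $0<p_i\le1$. For $j=1,2,3$, we have $c(j,p_i)\ge c(j,1)$ and $3C_i\ge17/12$. The values of $\tau_j^2$ are below $0.0283$, $0.0033$ and $0.0007$, while those of $\frac{17}{12}w_jc(j,1)$ exceed $0.0284$, $0.0036$ and $0.0008$. For $j\ge4$,
\[
j\left(\frac{\beta_{j-1}}{\beta_j}-1\right)=\frac{6j^2+12j+4}{j(2j+3)}\le4,\qquad \frac{c(j,p_i)}{\beta_j}\ge\frac{(j+1)^4}{(j+3)^2(2j+3)}\ge\frac{625}{539}.
\]
Thus $\tau_j\le\frac{25}{21}\beta_j$, and the claim follows from $w_j\ge\beta_j$ and $(\frac{25}{21})^2<\frac{17}{12}\cdot\frac{625}{539}$.
\end{proof}

\subsection{Comparisons in terms of the expected number of events}
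For other distributions, RSS is preferable once $nF(t)$ passes an explicit level. This level does not depend on the set size or on the quality of ranking.

\begin{theorem}\label{events}
Let $m\ge3$. Then $RE(t)\ge1$ in each of the following situations.
\begin{itemize}
\item[(a)] The ranking is monotone and $(n-3)F(t)\ge\max\{12,\ 4(t-K)^2/\sigma^2\}$.
\item[(b)] The ranking is a monotone matrix ranking, $F$ is log-concave, and $(n-3)F(t)\ge20$.
\end{itemize}
\end{theorem}

\begin{proof}
In both situations $\nu\ge2np/3\ge8$, so we may take $\eta=1$. Part (a) follows from \eqref{disc} and Lemma \ref{mono}, with $\kappa=\zeta_0$.

For (b), apply Lemma \ref{matrix}(b) with $l=\max\{7,\lceil(k-2)p\rceil\}$. We have $\kappa_l\le\tilde\kappa_l\doteq\mu_l+0.645/\mu_l$. Direct evaluation gives $4\tilde\kappa_7^2<20$, which settles $l=7$, and $4\tilde\kappa_8^2<21$. Moreover,
\[
2(\tilde\kappa_{l+1}-\tilde\kappa_l)\le\frac2{l+3}\le\sqrt{3l}-\sqrt{3(l-1)}.
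\]
So $4\tilde\kappa_l^2\le3(l-1)$ for all $l\ge8$. If our $l$ is at least $8$, then $3(l-1)<3(k-2)p<(n-3)p$, and \eqref{disc} applies again.
\end{proof}

\subsection{Sharpness of the comparisons}
The next theorem shows that the exponents in Theorems \ref{four} and \ref{one} cannot be improved. It also shows that no expected number of events is sufficient for all distributions. In (a) and (b), assume that $F(x)\sim cx^\alpha$ as $x\downarrow0$, for some $c>0$.

\begin{theorem}\label{sharp}
Fix any $m\ge1$ and $k\ge2$.
\begin{itemize}
\item[(a)] If $\alpha>4$, then under every monotone matrix ranking that is better than random, including perfect ranking, $RE(t)<1$ for all sufficiently small $t$.
\item[(b)] If $\alpha>1$, then for every sufficiently small $t$ there is a monotone ranking with $RE(t)<1$.
\item[(c)] For every $p$ sufficiently close to one, there is a continuous $F$ with $F(t)=p$ such that $RE(t)<1$ under perfect ranking.
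\end{itemize}
\end{theorem}

\begin{proof}
In (a) and (b), let $t\downarrow0$. The conditional CDF of $X/t$ given $X\le t$ tends to $x^\alpha$ on $[0,1]$. Hence $D\to(\alpha+2)/\alpha$ and $\zeta_0^2\to\alpha(\alpha+2)$. All $p_i\le kp$ tend to zero, so $B_i\to3/4$ and $\E(2+N_{ij})^{-2}\to1/4$. By \eqref{R}, $R/\sum\delta_i^2$ tends coefficientwise to the constant $1/2$. Thus
\begin{equation}\label{expand}
\Delta=\left(\frac D2-\frac34+o(1)\right)\sum_i\delta_i^2-\sum_i\left(\frac34+o(1)\right)\delta_ie_i+\left(\frac14+o(1)\right)\sum_ia_i^2.
\end{equation}

(a) On $[0,t]$, the density $dF_{[r]}/dF$ equals $kP_{r1}+O(p)$ uniformly. For a unit of rank $r$, this gives $\delta_i=(kP_{r1}-1)p+O(p^2)$, while $a_i$ and $e_i$ are $O(p^2)$. Therefore
\[
\frac\Delta{p^2}\longrightarrow\frac{m(4-\alpha)}{4\alpha}\sum_{r=1}^k(kP_{r1}-1)^2.
\]
Suppose that the sum vanished. Then each nonincreasing sequence $s\mapsto\sum_{r\le l}P_{rs}$ would start at its average $l/k$, and so would be constant. The ranking would then be random. Hence the limit is negative.

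(b) Choose $t_0$ with $F(t_0)=p^2$, so that $t_0/t\to0$. In each set, place the units with $X\le t_0$ first, and order each of the two groups at random. Let $F^-$ and $F^+$ be the conditional CDFs below and above $t_0$. Then
\[
F_{[r]}=F+\pi_r(F^--F^+),\qquad \pi_r=\PP\{Bin(k,p^2)\ge r\}-p^2.
\]
The $\pi_r$ decrease and sum to zero, so this ranking is monotone. For a unit of rank $r$,
\[
(\delta_i,a_i,e_i)=\pi_r\{(1,\zeta_0,\zeta_0^2-1)+o(1)\}.
\]
By \eqref{expand}, $\Delta/\sum\delta_i^2=(D-\zeta_0^2)/2+o(1)\to(\alpha+2)(1-\alpha^2)/(2\alpha)<0$.

(c) Given $X\le t$, let $X$ be uniform on $[0,\epsilon t]$ with probability $\epsilon$, and uniform on $[(1-\epsilon)t,t]$ otherwise. As $\epsilon\to0$ with $p$ and $t$ fixed, $K=O(\epsilon)$ and $\sigma^2\sim\epsilon t^2$. So $D\to0$ and $a_i\to0$. On the scale $v=F(x)$, the measure $\zeta^2dF$ on $[0,t]$ tends to a mass $p$ at $v=0$. Hence $p_i+e_i$ tends to $kp$ in rank one, and to zero in the other ranks. By \eqref{mse},
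\begin{equation}\label{limit}
RE(t)\longrightarrow\frac{\E\{1+Bin(n-1,p)\}^{-2}}{b_{[1]}}.
\end{equation}
Now let $q\to0$. A unit of rank one exceeds $t$ with probability $q^k$, so these probabilities sum to $nq-q^k$ over the other units. Thus $b_{[1]}=n^{-2}+nq\beta_{n-2}+O(q^2)$. The numerator of \eqref{limit} is $n^{-2}+(n-1)q\beta_{n-2}+O(q^2)$, which is smaller.
\end{proof}

The losses exhibited in (a) and (b) are small, and their role is to locate the thresholds. Losses under perfect ranking need not be small, however. The limit \eqref{limit} is about $0.88$ for $(n,k,p)=(15,5,0.1)$, and equals $3/4$ for $(n,k,p)=(2,2,2/3)$.

\begin{corollary}\label{weibull}
Let $F$ be a Weibull or gamma CDF with shape parameter $\alpha$, and fix $m\ge3$ and $k\ge2$.
\begin{itemize}
\item[(a)] Under any monotone matrix ranking that is better than random, $RE(t)\ge1$ for all $t>0$ if and only if $\alpha\le4$.
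\item[(b)] If $n-k\ge21$, then $RE(t)\ge1$ for all $t>0$ and all monotone rankings if and only if $\alpha\le1$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\alpha\le1$, the density $f$ is decreasing. If $\alpha\ge1$, write
\[
\alpha\,\frac d{dx}F^{1/\alpha}=(xf/F)^{1-1/\alpha}(x^{1-\alpha}f)^{1/\alpha}.
\]
In both families, $x^{1-\alpha}f(x)$ decreases and $F(x)/\{xf(x)\}=\int_0^1f(sx)/f(x)\,ds$ increases. So $F^{1/\alpha}$ is concave. Thus $F^{1/4}$ is concave whenever $\alpha\le4$. Now apply Theorems \ref{four}, \ref{one} and \ref{sharp}.
\end{proof}

The designs simulated by \cite{Source} all have $m\ge3$. Their exponential and rescaled beta distributions have decreasing densities, and their Weibull distribution has shape $4$. Theorem \ref{four} therefore proves the inequality $RE(t)\ge1$ that they observed. With any larger Weibull shape, it would fail at early times.

Some condition on the design is necessary in Theorem \ref{four}. Take $m=1$, $k=2$, perfect ranking and $F(x)=x^4$ on $[0,1]$. Then $H=0$, $e_1=p^2/3$ and $a_1^2=8p^4/27$. Hence $\Delta=4p^4/27-p^3q/2$, and $RE(t)<1$ whenever $F(t)<27/35$.

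\section{Application to the gap between HIV infection and diagnosis}\label{Sec4}
If $X$ is the time of infection and $t$ is the time of a positive test, then $K(t)$ is the mean delay in diagnosis. \cite{Source} illustrated this use of the MPL with $k=5$, $m=6$, the fraction of random ranking model, and gamma infection times of shape $8$. By Corollary \ref{weibull}, this design is slightly less efficient than SRS at sufficiently early times.

Nevertheless, the design is justified over most of the time range, without knowledge of the gamma form or of the quality of ranking. Assume only a log-concave $F$ and a monotone matrix ranking, and let $p\ge1/4$. Then $\nu=25p/q>8$, so $\eta=1$. Lemma \ref{matrix}(b) applies with $l=\lceil3p\rceil$, and gives the following bounds.
\[
\begin{array}{c|c|c|c}
\text{range of }p&l&\text{upper bound for }4\kappa_l^2&\text{lower bound for }(n-3)p\\\hline
[1/4,1/3]&1&6.42&6.75\\
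(1/3,2/3]&2&8.70&9\\
(2/3,1)&3&10.82&18
\end{array}
\]
By \eqref{disc}, thirty ranked set measurements are at least as accurate as thirty randomly sampled ones at every diagnosis time from the first quartile of $F$ onward.

\section{Conclusion}\label{Sec5}
For a population mean, consistent ranking never increases the variance. We have shown that this guarantee does not extend to the MPL, even under perfect ranking, although the mean square error can never grow by a factor larger than $1/\rho\approx2.063$. With three or more cycles, the guarantee is restored by a condition on the shape of $F$. For Weibull and gamma lifetimes, the critical shape is $4$ under the usual ranking error models, and $1$ under arbitrary monotone rankings when $n-k\ge21$.

These two thresholds refer to the estimator as defined by \cite{Source}, which is zero when no event is observed. The bounds in Theorems \ref{universal} and \ref{events} hold for any common fixed value in that event, since their proofs use only $D\ge0$. The bounds in Theorems \ref{universal} and \ref{events}(b) also do not use $X\ge0$. Applied to $-X$, they cover the mean residual life estimator of \cite{MRL}. In particular, with $m\ge3$ and a monotone matrix ranking, that estimator is at least as efficient as its SRS counterpart for every distribution with increasing failure rate, provided that $(n-3)\{1-F(t)\}\ge20$.

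We have not determined whether Theorem \ref{four} holds for $m=2$, or whether the restrictions on the design in Theorem \ref{one} can be removed.

{\small
\begin{thebibliography}{}
\bibitem[Asadi and Berred(2012)]{Asadi} Asadi, M., \& Berred, A. (2012). Properties and estimation of the mean past lifetime. \textit{Statistics}, \textbf{46}, 405--417.

\bibitem[Barlow and Proschan(1975)]{Barlow} Barlow, R. E., \& Proschan, F. (1975). \textit{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York.

\bibitem[Bohn and Wolfe(1994)]{Bohn} Bohn, L. L., \& Wolfe, D. A. (1994). The effect of imperfect judgment rankings on properties of procedures based on the ranked-set samples analog of the Mann--Whitney--Wilcoxon statistic. \textit{Journal of the American Statistical Association}, \textbf{89}, 168--176.

\bibitem[Chao and Strawderman(1972)]{Chao} Chao, M. T., \& Strawderman, W. E. (1972). Negative moments of positive random variables. \textit{Journal of the American Statistical Association}, \textbf{67}, 429--431.

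\bibitem[Dell and Clutter(1972)]{Dell} Dell, T. R., \& Clutter, J. L. (1972). Ranked set sampling theory with order statistics background. \textit{Biometrics}, \textbf{28}, 545--555.

\bibitem[D\"umbgen and Zamanzade(2020)]{Duembgen} D\"umbgen, L., \& Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{72}, 157--185.

\bibitem[Goldstein et al.(2011)]{Goldstein} Goldstein, L., Rinott, Y., \& Scarsini, M. (2011). Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. \textit{Bernoulli}, \textbf{17}, 592--608.

\bibitem[Hoeffding(1956)]{Hoeffding} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \textit{Annals of Mathematical Statistics}, \textbf{27}, 713--721.

\bibitem[MacEachern et al.(2002)]{MacEachern} MacEachern, S. N., Ozturk, O., Wolfe, D. A., \& Stark, G. V. (2002). A new ranked set sample estimator of variance. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{64}, 177--188.

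\bibitem[McIntyre(1952)]{McIntyre} McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \textit{Australian Journal of Agricultural Research}, \textbf{3}, 385--390.

\bibitem[Parvardeh(2015)]{Parvardeh} Parvardeh, A. (2015). A note on the asymptotic distribution of the estimation of the mean past lifetime. \textit{Statistical Papers}, \textbf{56}, 205--215.

\bibitem[Presnell and Bohn(1999)]{Presnell} Presnell, B., \& Bohn, L. L. (1999). U-statistics and imperfect ranking in ranked set sampling. \textit{Journal of Nonparametric Statistics}, \textbf{10}, 111--126.

\bibitem[Stokes and Sager(1988)]{Stokes} Stokes, S. L., \& Sager, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \textit{Journal of the American Statistical Association}, \textbf{83}, 374--381.

\bibitem[Takahasi and Wakimoto(1968)]{Takahasi} Takahasi, K., \& Wakimoto, K. (1968). On unbiased estimates of the population mean based on the sample stratified by means of ordering. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{20}, 1--31.

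\bibitem[van Zwet(1964)]{Zwet} van Zwet, W. R. (1964). \textit{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

\bibitem[Zamanzade et al.(2019)]{MRL} Zamanzade, E., Parvardeh, A., \& Asadi, M. (2019). Estimation of mean residual life based on ranked set sampling. \textit{Computational Statistics \& Data Analysis}, \textbf{135}, 35--55.

\bibitem[Zamanzade et al.(2021)]{Source} Zamanzade, E., Asadi, M., Parvardeh, A., \& Zamanzade, E. (2021). A ranked-based estimator of the mean past lifetime with its application. arXiv:2105.09748.
\end{thebibliography}
}
\end{document}
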